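# Geodesic Rays between Random Samples: Large Deviations, Closed-Forms, and a Threshold in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busemann functions on the Wasserstein space are attached to geodesic rays, and explicit criteria tell when two given measures are joined by one. In practice, measures are observed through samples. We ask how likely two independent samples of size $n$ are to be joined by a ray, and what they look like when they are. For positive continuous densities with Gaussian decay, we show that this probability is exponentially small, even when the two laws are joined by a ray. We identify the exact rate as the value of a variational problem over convex functions. For Gaussians with commuting covariances, the rate is $\sum_k\operatorname{arcsinh}(\sigma_{0,k}/\sigma_{1,k})$. For general covariances, we give a necessary and sufficient condition for the conditioned samples to remain Gaussian. It always holds in dimension $d\le3$, and it fails on an open set of covariances in every dimension $d\ge4$.

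## 1 INTRODUCTION

A Wasserstein geodesic usually stops being a shortest path when it is prolonged. Those that can be prolonged forever, the geodesic rays, describe the geometry of the space at infinity (Kloeckner, 2010) and carry its Busemann functions (Zhu et al., 2021). Bonet et al. (2026) use these functions to slice labeled datasets. They show that the geodesic leaving an absolutely continuous measure is a ray exactly when its Brenier potential is 1-convex, and they make this condition explicit for Gaussians and for point clouds on the line. Strongly convex potentials also appear in geodesic extrapolation (Gallouët et al., 2024, 2025), in regularized Optimal Transport (OT) (Paty et al., 2020), and in the smooth interpolation of optimal matchings (Hallin et al., 2021).

These criteria are deterministic, whereas point clouds are typically random. It is thus natural to ask for the probability that two samples are joined by a ray. On the line, this event compares the spacings of the two samples. For exponential laws with means $1$ and $\lambda$, the spacings are independent (Rényi, 1953), and the probability is $(\lambda/(1+\lambda))^{n-1}$. In higher dimension, the event imposes one inequality for each cycle of points of a random optimal matching. The cost of this matching has been studied in depth (see *e.g.* Goldman and Trevisan, 2021), including its large deviations (Ganesh and O'Connell, 2007). We know of no previous work on the probability that it generates a ray.

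**Contributions.** We first give an exact formula for the probability that the geodesic between two samples extends up to a given time, finite or infinite. We deduce its exponential rate of decay in every dimension, together with the limiting shape of the conditioned samples. For Gaussian laws, we then determine exactly when this shape is Gaussian. This gives a closed-form for commuting covariances, and a finite-dimensional formula for all covariances when $d\le3$. When $d\ge4$, we construct Gaussian laws whose samples, conditioned on being joined by a ray, are not both asymptotically Gaussian. All proofs are in Appendix B.

## 2 RAYS BETWEEN POINT CLOUDS

In this section, we define the event of interest and express its probability as an unconstrained integral.

### 2.1 Extension of Geodesics

Let $\mathcal M$ be the set of probability measures on $\mathbb R^d\times\mathbb R^d$ with cyclically monotone support, endowed with the weak topology. A finitely supported coupling is optimal for the quadratic cost if and only if it belongs to $\mathcal M$. For almost every $\mathbf x,\mathbf y\in(\mathbb R^d)^n$, a unique permutation $\pi$ maximizes $\sum_i\langle x_{\pi(i)},y_i\rangle$, and the optimal coupling between the two empirical measures is

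$$\gamma_{\mathbf x,\mathbf y}=\frac1n\sum_{i=1}^n\delta_{(x_{\pi(i)},\,y_i)} .$$

The associated curve is $t\mapsto\frac1n\sum_i\delta_{(1-t)x_{\pi(i)}+ty_i}$. For $t>1$, it is a geodesic on $[0,t]$ if and only if the pairs $\big(x_{\pi(i)},(1-t)x_{\pi(i)}+ty_i\big)$ form an optimal coupling. Set $\theta_s(x,z)=(x,z+sx)$. After dividing the second coordinates by $t$, the condition reads

$$(\theta_{-s})_\#\gamma_{\mathbf x,\mathbf y}\in\mathcal M,\qquad s=1-1/t. \tag{1}$$

Condition (1) is closed and becomes stronger as $s$ increases. Hence the curve is a ray if and only if (1) holds with $s=1$. For $d=1$, this is the criterion of Bonet et al. (2026, Corollary 1).

### 2.2 An Exact Formula

Let $\mu,\nu$ have densities $f,g$. Let $\mathbf X\sim\mu^{\otimes n}$ and $\mathbf Y\sim\nu^{\otimes n}$ be independent, with empirical measures $\mu^n,\nu^n$ and optimal coupling $\gamma^n=\gamma_{\mathbf X,\mathbf Y}$. For $s>0$, define

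$$R_n(s)=\{(\theta_{-s})_\#\gamma^n\in\mathcal M\},\qquad \omega_s(x,z)=f(x)\,g(z+sx).$$

Thus $R_n(1)$ is the event that the geodesic from $\mu^n$ to $\nu^n$ is a ray.

**Proposition 1.** *For every measurable $\Psi:\mathcal M\to[0,\infty]$,*

$$\mathbb E\Big[\Psi\big((\theta_{-s})_\#\gamma^n\big)\mathbb 1_{R_n(s)}\Big]=\iint\Psi(\gamma_{\mathbf x,\mathbf z})\prod_{i=1}^n\omega_s(x_{\pi(i)},z_i)\,\mathrm d\mathbf x\,\mathrm d\mathbf z, \tag{2}$$

*where $\pi$ is the optimal permutation for $(\mathbf x,\mathbf z)$.*

The proof translates the normal cones of a polytope, as in the vertex term of Steiner's formula (Schneider, 2014, Chapter 4).

For $\nu=\mathcal N(0,I)$, the same argument with $\mathbf X$ fixed shows that the probability of a ray is a Laplace transform of a Busemann function. Let $\eta$ be the ray from $\delta_0$ through $\mu^n$, with speed $\kappa=\mathrm W_2(\delta_0,\mu^n)$ and Busemann function $\mathrm B^\eta$. By Bonet et al. (2026, Corollary 5),

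$$\mathbb P\big(R_n(1)\mid\mathbf X\big)=e^{-n\kappa^2/2}\ \mathbb E\big[e^{\,n\kappa\,\mathrm B^\eta(\nu^n)}\mid\mathbf X\big].$$

## 3 PROBABILITY OF A RAY

We now compute the exponential order of (2) under the following assumption, which covers nondegenerate Gaussians and their finite mixtures.

**(H)** The densities $f$ and $g$ are positive, continuous, and bounded by $Ce^{-c|x|^2}$ for some $c,C>0$.

Let $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex. We denote by $\Omega_\varphi$ the set of interior points of its domain at which $\varphi$ is twice differentiable, in the sense of Alexandrov, with a positive definite Hessian. We set

$$k_\varphi(x)=\sqrt{f(x)\,g\big(\nabla\varphi(x)+sx\big)\det\nabla^2\varphi(x)}\ \ \mathbb 1_{\Omega_\varphi}(x),\qquad \mathcal A_s(\varphi)=\int k_\varphi(x)\,\mathrm dx .$$

When $\mathcal A_s(\varphi)>0$, we write $\alpha_\varphi$ for the probability measure with density $k_\varphi/\mathcal A_s(\varphi)$.

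**Proposition 2.** *Assume (H) and let $s>0$. Then $\mathcal A_s$ attains its maximum over convex functions, this maximum lies in $(0,1)$, and*

$$\lim_{n\to\infty}-\frac1n\log\mathbb P\big(R_n(s)\big)=\mathcal I(s):=-2\log\max_\varphi\mathcal A_s(\varphi). \tag{3}$$

*Moreover, there is a nonempty compact set $\mathcal O_s$ of couplings, each of the form $(\mathrm{Id},\nabla\varphi+s\,\mathrm{Id})_\#\alpha_\varphi$ with $\varphi$ a maximizer, such that $\mathbb P(\gamma^n\notin\mathcal U\mid R_n(s))\to0$ exponentially fast for every open set $\mathcal U\supset\mathcal O_s$.*

In particular $\mathcal I(1)>0$. Sampling therefore destroys a ray with overwhelming probability, however strongly convex the potential between $\mu$ and $\nu$ may be.

For $s=0$, the functional $\mathcal A_0$ is the pseudo-Riemannian volume of the graph of $\nabla\varphi$ introduced by Kim et al. (2010), who showed that the OT map maximizes it. For $s>0$, the weight $\omega_s$ is in general not a product of a function of $x$ and a function of $z$, and their result does not identify the maximizer.

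## 4 GAUSSIAN SAMPLES

The event $R_n(s)$ is unchanged when either sample is translated. We thus take $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_1)$, with $\Sigma_0,\Sigma_1$ in the cone $S_d^{++}(\mathbb R)$ of positive definite matrices. Many variational problems with Gaussian data have Gaussian optimizers (Lieb, 1990; Fathi, 2018), which here would correspond to quadratic potentials. In this section, we determine when this is the case.

### 4.1 Optimality of Quadratic Potentials

For $A\in S_d^{++}(\mathbb R)$, let $\varphi_A(x)=\frac12\langle Ax,x\rangle$ and

$$B=A+sI,\qquad G=\Sigma_0^{-1}+B\Sigma_1^{-1}B,\qquad H=G^{-1}B\Sigma_1^{-1},\qquad J_A=2A^{\frac12}HA^{\frac12}-I. \tag{4}$$

A Gaussian integral gives

$$\Phi(A):=-2\log\mathcal A_s(\varphi_A)=\log\det(G/2)-\log\det A+\tfrac12\log\det(\Sigma_0\Sigma_1). \tag{5}$$

The gradient of $\Phi$ is $H+H^T-A^{-1}$. Hence $A$ is a critical point if and only if $J_A$ is antisymmetric. The operator norm of this matrix decides global optimality.

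**Proposition 3.** *Let $A$ be a critical point of $\Phi$.*

1. *If $\|J_A\|\le1$, then $\varphi_A$ is the only maximizer of $\mathcal A_s$ up to an additive constant, and $\mathcal I(s)=\Phi(A)$. Conditionally on $R_n(s)$,*
$$\mu^n\to\mathcal N(0,2G^{-1}),\qquad \nu^n\to\mathcal N(0,2BG^{-1}B)$$
*weakly in probability.*
2. *If $\|J_A\|>1$, then $\mathcal I(s)<\Phi(A)$.*

The first part is a calibration argument in the spirit of Warren (2010) and Kim et al. (2010). It uses the parametrization of monotone graphs due to Minty (1962), twisted by $J_A$. The second part perturbs $\varphi_A$ by harmonic polynomials of high degree. Polynomial perturbations were used by Abbe and Zheng (2012) to disprove Gaussian optimality in information theory.

### 4.2 Closed-form for Commuting Covariances

When the covariances commute, there is a critical point with $J_A=0$.

**Corollary 1.** *Suppose that $\Sigma_0$ and $\Sigma_1$ are diagonal in a common orthonormal basis, with entries $\sigma_{0,k}^2$ and $\sigma_{1,k}^2$. Let $r_k=s\,\sigma_{0,k}/\sigma_{1,k}$. Then*

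$$\mathcal I(s)=\sum_{k=1}^d\operatorname{arcsinh}(r_k). \tag{6}$$

*Conditionally on $R_n(s)$, the measures $\mu^n$ and $\nu^n$ converge to centered Gaussians that are diagonal in the same basis, with respective variances*

$$\sigma_{0,k}^2\Big(1-\frac{r_k}{\sqrt{1+r_k^2}}\Big)\qquad\text{and}\qquad\sigma_{1,k}^2\Big(1+\frac{r_k}{\sqrt{1+r_k^2}}\Big).$$

For instance, two samples of the same Gaussian are joined by a ray with probability $(\sqrt2-1)^{nd+o(n)}$.

In this setting, the geodesic from $\mu$ to $\nu$ is a ray if and only if $\sigma_{1,k}\ge\sigma_{0,k}$ for all $k$ (Bonet et al., 2026, Corollary 3). The rate (6) is analytic across this boundary, so the criterion for the laws produces no transition in the rate for the samples.

### 4.3 A Threshold in Dimension Four

For general covariances, the answer depends on the dimension. This is our main result.

**Proposition 4.** *Fix $s>0$.*

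1. *If $d\le3$, then for all $\Sigma_0,\Sigma_1\in S_d^{++}(\mathbb R)$, the function $\Phi$ has a unique critical point $A$, and $\|J_A\|<1$. Hence $\mathcal I(s)=\min\Phi$, and both conditioned samples are asymptotically Gaussian.*
2. *If $d\ge4$, there is a nonempty open set of pairs $(\Sigma_0,\Sigma_1)$ for which $\mathcal I(s)<\min\Phi$. For each such pair, there is $\varepsilon>0$ such that, conditionally on $R_n(s)$, the probability that $\mu^n$ and $\nu^n$ both lie within Prokhorov distance $\varepsilon$ of the set of Gaussians tends to $0$.*

The threshold comes from a spectral constraint. At a critical point, the matrix $(I+J_A)(I+sA^{-1})$ has all its eigenvalues in $(0,2)$. This forces $\|J_A\|<1$ up to dimension three, and no longer does in dimension four.

## 5 CONCLUSION

We computed the exponential rate of the probability that two independent samples are joined by a geodesic ray, and described the samples conditionally on this event. For Gaussian laws, we characterized when the conditioned samples stay Gaussian, and showed that this holds for all covariances exactly when $d\le3$. In the non-Gaussian regime, the rate is given by (3), but we know neither an explicit maximizer nor whether it is unique. Assumption (H) also leaves out compactly supported laws.

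# Supplementary Materials

## A BACKGROUND

We collect here the classical results used in the proofs. Absolutely continuous measures are identified with their densities.

**Monotone couplings** (McCann, 1995). The set $\mathcal M$ is weakly closed. If $\gamma\in\mathcal M$ has an absolutely continuous first marginal $\alpha$, then $\gamma=(\mathrm{Id},\nabla\varphi)_\#\alpha$ for a convex $\varphi$, and no other element of $\mathcal M$ has the same marginals.

**Monge–Ampère equation** (McCann, 1997, Section 4). If the second marginal $\beta$ is also absolutely continuous, then $\alpha(\Omega_\varphi)=1$ and

$$\alpha=\beta(\nabla\varphi)\det\nabla^2\varphi\qquad\alpha\text{-a.e.} \tag{7}$$

**Area formula** (Ambrosio et al., 2008, Section 5.5). If a map $w$ is injective and approximately differentiable on a measurable set $\Omega\subset\mathbb R^d$, then for every Borel $h\ge0$,

$$\int_\Omega h(w)\,|\det Dw|=\int_{w(\Omega)}h. \tag{8}$$

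The gradient of a convex $\varphi$ is approximately differentiable on $\Omega_\varphi$, with differential $\nabla^2\varphi$. Moreover,

$$\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle>0\qquad\text{for distinct }x,x'\in\Omega_\varphi, \tag{9}$$

since otherwise $\varphi$ would be affine on $[x,x']$.

**Large deviations** (Dembo and Zeitouni, 1998, Theorem 6.2.10 and Lemma 4.3.6). By Sanov's theorem, the empirical measures of two independent samples from $p$ satisfy a large deviation principle in the weak topology. Its good rate function is $\mathrm{KL}(\alpha|p)+\mathrm{KL}(\beta|p)$.

Next, suppose that random variables $\zeta_n$ in a metric space satisfy the large deviation upper bound with a good rate function $\mathcal K$. If $\mathcal F$ is lower semi-continuous and bounded below, then

$$\limsup_{n\to\infty}\frac1n\log\mathbb E\,e^{-n\mathcal F(\zeta_n)}\le-\inf(\mathcal K+\mathcal F). \tag{10}$$

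The value $+\infty$ is allowed for $\mathcal F$, as one sees by applying the bound to $\min(\mathcal F,m)$ and letting $m\to\infty$.

## B PROOFS

### B.1 Proofs of Section 2

#### B.1.1 Proof of Proposition 1

Fix $\mathbf x$ with distinct entries and write $\mathbf x_\pi=(x_{\pi(i)})_i$. The closed convex cones

$$C_\pi=\{\mathbf y:\ \langle\mathbf y,\mathbf x_\pi\rangle\ge\langle\mathbf y,\mathbf x_{\pi'}\rangle\ \text{ for all }\pi'\}$$

cover $(\mathbb R^d)^n$ and overlap on null sets. All the vectors $\mathbf x_\pi$ have the same norm, so $\mathbf x_\pi\in C_\pi$ by the Cauchy–Schwarz inequality. Hence $C_\pi+s\mathbf x_\pi\subset C_\pi$.

For $\mathbf y$ in the interior of $C_\pi$, condition (1) says that $\mathbf y-s\mathbf x_\pi\in C_\pi$. Up to null sets, the set of $\mathbf y$ satisfying (1) is therefore the disjoint union of the translates $C_\pi+s\mathbf x_\pi$. On each of them, substitute $\mathbf y=\mathbf z+s\mathbf x_\pi$ with $\mathbf z\in C_\pi$. This change of variables has Jacobian one, and $(\theta_{-s})_\#\gamma_{\mathbf x,\mathbf y}=\gamma_{\mathbf x,\mathbf z}$. Summing over $\pi$ and integrating in $\mathbf x$ gives (2). ∎

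### B.2 Proofs of Section 3

#### B.2.1 Proof of Proposition 2

**A bound on $\mathcal A_s$.** Suppose that $\Omega_\varphi$ has positive measure. The map $\nabla\varphi+s\,\mathrm{Id}$ is injective on it. By the Cauchy–Schwarz inequality, the positivity of $g$ and (8),

$$\mathcal A_s(\varphi)^2\le\int_{\Omega_\varphi}g(\nabla\varphi+sx)\det\nabla^2\varphi<\int_{\Omega_\varphi}g(\nabla\varphi+sx)\det(\nabla^2\varphi+sI)\le1 .$$

Thus $\mathcal A_s(\varphi)<1$ for every $\varphi$. Also $\mathcal A_s(|\cdot|^2/2)>0$.

**An entropic functional.** By (H), we have $-\log\omega_s(x,z)\ge c'(|x|^2+|z|^2)-C'$ for some $c'>0$. We can therefore choose a Gaussian density $p$, with large variance, such that the continuous function

$$F(x,z)=\log p(x)+\log p(z)-\log\omega_s(x,z)$$

is bounded below. Let $\zeta_n$ be the optimal coupling between two independent samples of size $n$ from $p$. Then (2) becomes

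$$\mathbb E\Big[\Psi\big((\theta_{-s})_\#\gamma^n\big)\mathbb 1_{R_n(s)}\Big]=\mathbb E\Big[\Psi(\zeta_n)\,e^{-n\int F\,\mathrm d\zeta_n}\Big]. \tag{11}$$

For $\gamma\in\mathcal M$ with marginals $\alpha,\beta$, set

$$\mathcal K(\gamma)=\mathrm{KL}(\alpha|p)+\mathrm{KL}(\beta|p),\qquad\mathcal E(\gamma)=\mathcal K(\gamma)+\int F\,\mathrm d\gamma .$$

By Prokhorov's theorem, the map sending $\gamma\in\mathcal M$ to its marginals is proper, hence closed. Consequently, $\mathcal K$ and $\mathcal E$ are lower semi-continuous with compact sublevel sets. Applying Sanov's theorem to the image of a closed subset of $\mathcal M$ shows that $\zeta_n$ satisfies the large deviation upper bound with rate $\mathcal K$.

If $\mathcal E(\gamma)<\infty$, both marginals are absolutely continuous and $\gamma=(\mathrm{Id},\nabla\varphi)_\#\alpha$ for a convex $\varphi$. The three terms of $\mathcal E(\gamma)$ are then absolutely convergent integrals against $\alpha$. Adding them and using (7),

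$$\mathcal E(\gamma)=\int\log\frac{\alpha(x)^2}{\omega_s(x,\nabla\varphi(x))\det\nabla^2\varphi(x)}\,\mathrm d\alpha(x)=2\,\mathrm{KL}(\alpha|\alpha_\varphi)-2\log\mathcal A_s(\varphi). \tag{12}$$

**Upper bound.** Let $\mathcal C\subset\mathcal M$ be closed. Apply (10) to the function equal to $\int F\,\mathrm d\gamma$ on $\mathcal C$ and to $+\infty$ elsewhere. By (11),

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big((\theta_{-s})_\#\gamma^n\in\mathcal C\big)\le-\inf_{\mathcal C}\mathcal E. \tag{13}$$

For $\mathcal C=\mathcal M$, the event is $R_n(s)$, and (12) gives $-\inf\mathcal E\le2\log\sup\mathcal A_s$.

**Lower bound.** Let $\mathcal A_s(\varphi)>0$. Take a compact set $K\subset\Omega_\varphi$ of positive measure on which $\det\nabla^2\varphi$ lies between two positive constants. Define

$$\alpha=\frac{k_\varphi\mathbb 1_K}{\int_Kk_\varphi},\qquad\beta=(\nabla\varphi)_\#\alpha,\qquad\gamma=(\mathrm{Id},\nabla\varphi)_\#\alpha .$$

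The gradient $\nabla\varphi$ is bounded on $K$. By (8) and (9), both $\alpha$ and $\beta$ have bounded densities and compact supports. Thus $\mathcal E(\gamma)$ is finite, and the computation (12) gives $\mathcal E(\gamma)=-2\log\int_Kk_\varphi$.

Let $\zeta_n'$ be the optimal coupling between independent samples from $\alpha$ and $\beta$. A change of measure in (11), followed by Jensen's inequality, gives

$$\frac1n\log\mathbb P\big(R_n(s)\big)\ge-\mathcal K(\gamma)-\mathbb E\int F\,\mathrm d\zeta_n' .$$

Almost surely, every limit point of $\zeta'_n$ lies in $\mathcal M$ and has marginals $\alpha,\beta$, so $\zeta_n'\to\gamma$. These measures are supported in a fixed compact set. The right-hand side therefore converges to $-\mathcal E(\gamma)$. Letting $K$ exhaust $\Omega_\varphi$ and optimizing over $\varphi$, we obtain

$$\liminf_{n\to\infty}\frac1n\log\mathbb P\big(R_n(s)\big)\ge2\log\sup\mathcal A_s .$$

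**Conclusion.** The two bounds show that the limit in (3) exists and equals $\min\mathcal E=-2\log\sup\mathcal A_s$. At a minimizer of $\mathcal E$, identity (12) forces $\varphi$ to maximize $\mathcal A_s$ and $\alpha$ to equal $\alpha_\varphi$. In particular the supremum is attained, so it lies in $(0,1)$.

Let $\mathcal O_s$ be the image under $(\theta_s)_\#$ of the compact set of minimizers of $\mathcal E$. On a closed set containing no minimizer, the infimum of $\mathcal E$ is strictly larger than $\min\mathcal E$. The last assertion then follows from (13). ∎

### B.3 Proofs of Section 4

In the Gaussian case,

$$\sqrt{\omega_s(x,z)}=(2\pi)^{-\frac d2}\det(\Sigma_0\Sigma_1)^{-\frac14}e^{-Q(x,z)/4},\qquad Q(x,z)=x^T\Sigma_0^{-1}x+(z+sx)^T\Sigma_1^{-1}(z+sx).$$

Since $Q(x,Ax)=x^TGx$, this gives (5). For a symmetric direction $\dot A$,

$$\mathrm d\Phi(A)[\dot A]=\operatorname{Tr}\big(G^{-1}(\dot A\Sigma_1^{-1}B+B\Sigma_1^{-1}\dot A)\big)-\operatorname{Tr}(A^{-1}\dot A)=\operatorname{Tr}\big((H+H^T-A^{-1})\dot A\big).$$

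The form $Q$ is positive definite, so $G\succeq c(I+A^2)$ for some $c>0$. Hence

$$\Phi(A)\ge\log\det(A+A^{-1})-C, \tag{14}$$

with $C$ locally uniform in $(\Sigma_0,\Sigma_1)$. In particular, $\Phi$ attains its minimum.

#### B.3.1 Proof of Proposition 3

We first prove a determinant inequality.

**Lemma 1.** *Let $J$ be antisymmetric with $\|J\|\le1$, and let $S\in S_d^{++}(\mathbb R)$. Then*

$$\det\frac{(S+I)+J(S-I)}2\ge\sqrt{\det S}.$$

*Proof.* The matrix $E=(S-I)(S+I)^{-1}$ is symmetric, and $\|E\|<1$. We have

$$\frac{(S+I)+J(S-I)}2=(I+JE)\,\frac{S+I}2,\qquad S=(I-E^2)\Big(\frac{S+I}2\Big)^2 .$$

It thus suffices to show that $\log\det(I+JE)\ge\frac12\log\det(I-E^2)$. Transposition gives $\operatorname{Tr}(JE)^m=(-1)^m\operatorname{Tr}(JE)^m$, so the odd traces vanish. Hölder's inequality for Schatten norms gives $\operatorname{Tr}(JE)^{2m}\le\operatorname{Tr}E^{2m}$. Therefore

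$$\log\det(I+JE)=-\sum_{m\ge1}\frac{\operatorname{Tr}(JE)^{2m}}{2m}\ge-\sum_{m\ge1}\frac{\operatorname{Tr}E^{2m}}{2m}=\frac12\log\det(I-E^2).\qquad∎$$

*Proof of Proposition 3.* Write $J=J_A$, which is antisymmetric.

**Normal form.** Setting $v=z-Ax$ and completing the square,

$$Q(x,z)=(x+Hv)^TG(x+Hv)+v^T(\Sigma_1+B\Sigma_0B)^{-1}v .$$

Write a convex function as $\varphi(x)=\frac12|\xi|^2+2\psi(\xi)$, with $\xi=A^{1/2}x$. For $z=\nabla\varphi(x)$, we get $v=2A^{1/2}\nabla\psi(\xi)$ and $x+Hv=A^{-1/2}w(\xi)$, where

$$w(\xi)=\xi+(I+J)\nabla\psi(\xi).$$

Define the positive definite matrices

$$\Gamma=2A^{\frac12}G^{-1}A^{\frac12},\qquad V=A^{\frac12}(\Sigma_1+B\Sigma_0B)^{-1}A^{\frac12},$$

and let $\rho$ be the density of $\mathcal N(0,\Gamma)$. With $\Omega=A^{1/2}\Omega_\varphi$, we obtain

$$\frac{\mathcal A_s(\varphi)}{\mathcal A_s(\varphi_A)}=\int_\Omega\rho(w)\,e^{-\langle V\nabla\psi,\nabla\psi\rangle}\sqrt{\det(I+2\nabla^2\psi)}\ \mathrm d\xi. \tag{15}$$

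Indeed, the two sides agree up to a factor independent of $\varphi$, and both equal $1$ at $\psi=0$.

**The case $\|J\|\le1$.** The map $T(\xi)=\xi+2\nabla\psi(\xi)$ is the gradient of a convex function, and

$$w=\tfrac12\big[(T+\mathrm{Id})+J(T-\mathrm{Id})\big].$$

Take distinct $\xi,\xi'\in\Omega$, and set $a=\xi-\xi'$ and $b=T(\xi)-T(\xi')$. By (9), $\langle a,b\rangle>0$. Hence

$$|b+a|>|b-a|\ge|J(b-a)|,$$

and $w$ is injective on $\Omega$. Lemma 1, applied to $S=I+2\nabla^2\psi$, gives $\sqrt{\det S}\le\det Dw$. By (15) and (8),

$$\frac{\mathcal A_s(\varphi)}{\mathcal A_s(\varphi_A)}\le\int_\Omega\rho(w)\,e^{-\langle V\nabla\psi,\nabla\psi\rangle}\det Dw\le\int_{w(\Omega)}\rho\le1 .$$

If equality holds, then $\Omega'=\Omega\cap\{\nabla\psi=0\}$ has full measure in $\Omega$. Since $w=\mathrm{Id}$ on $\Omega'$, the same bound with $\Omega'$ in place of $\Omega$ gives $\int_{\Omega'}\rho=1$. Thus $\nabla\psi=0$ almost everywhere on $\mathbb R^d$, and $\varphi-\varphi_A$ is constant.

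Finally, $\alpha_{\varphi_A}=\mathcal N(0,2G^{-1})$ and $\nabla\varphi_A(x)+sx=Bx$. The conditional limits follow from Proposition 2.

**Second variation.** Here $\|J\|$ is arbitrary. Let $\psi\in C_c^\infty(\mathbb R^d)$ and $P=\nabla^2\psi$. For small $\varepsilon$, the function $\varphi_\varepsilon$ associated with $\varepsilon\psi$ is convex, and $w_\varepsilon=\mathrm{Id}+\varepsilon(I+J)\nabla\psi$ is a diffeomorphism of $\mathbb R^d$. Since $\operatorname{Tr}(JP)=\operatorname{Tr}(JP^2)=0$,

$$\log\frac{\sqrt{\det(I+2\varepsilon P)}}{\det\big(I+\varepsilon(I+J)P\big)}=\frac{\varepsilon^2}2\big[\operatorname{Tr}(JPJP)-\operatorname{Tr}P^2\big]+O(\varepsilon^3),$$

uniformly in $\xi$. Take $w_\varepsilon$ as the integration variable in (15). As $w_\varepsilon^{-1}=\mathrm{Id}+O(\varepsilon)$ uniformly, we find

$$\frac{\mathcal A_s(\varphi_\varepsilon)}{\mathcal A_s(\varphi_A)}=1+\frac{\varepsilon^2}2q(\psi)+O(\varepsilon^3),\qquad q(\psi)=\int\big[\operatorname{Tr}(JPJP)-\operatorname{Tr}P^2-2\langle V\nabla\psi,\nabla\psi\rangle\big]\rho. \tag{16}$$

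**The case $\|J\|>1$.** Let $j=\|J\|$. Choose an orthonormal basis with $Je_1=je_2$ and $Je_2=-je_1$. For $k\ge3$, set

$$\psi_k(\xi)=\operatorname{Re}(\xi_1+i\xi_2)^k,\qquad r^2=\xi_1^2+\xi_2^2 .$$

The Hessian $P$ of $\psi_k$ is traceless and supported on the plane spanned by $e_1,e_2$, so it anticommutes with $J$. Hence

$$\operatorname{Tr}(JPJP)=j^2\operatorname{Tr}P^2,\qquad\operatorname{Tr}P^2=2k^2(k-1)^2r^{2k-4},\qquad|\nabla\psi_k|^2=k^2r^{2k-2}.$$

Under $\rho$, the pair $(\xi_1,\xi_2)$ is a linear image of a standard Gaussian vector of $\mathbb R^2$. In polar coordinates, $r^2$ is then the product of a $\chi^2_2$ variable and an independent factor bounded by $\|\Gamma\|$. The $m$-th moment of $\chi_2^2$ is $2^mm!$, so

$$\int r^{2k-2}\rho\le2(k-1)\|\Gamma\|\int r^{2k-4}\rho .$$

It follows that

$$q(\psi_k)\ge2k^2(k-1)\Big[(j^2-1)(k-1)-2\|V\|\,\|\Gamma\|\Big]\int r^{2k-4}\rho ,$$

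which is positive for $k$ large. Fix such a $k$, and a cutoff $h\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin. By dominated convergence, $q\big(h(\cdot/L)\psi_k\big)>0$ for $L$ large. Then (16) provides a convex $\varphi_\varepsilon$ with $\mathcal A_s(\varphi_\varepsilon)>\mathcal A_s(\varphi_A)$, that is, $\mathcal I(s)<\Phi(A)$. ∎

#### B.3.2 Proof of Corollary 1

Take $A$ diagonal, with entries $a_k=(s^2+\sigma_{1,k}^2/\sigma_{0,k}^2)^{1/2}$. Then $G$ and $H$ are diagonal, with

$$G_{kk}=\frac{a_k^2-s^2+(a_k+s)^2}{\sigma_{1,k}^2}=\frac{2a_k(a_k+s)}{\sigma_{1,k}^2},\qquad H_{kk}=\frac1{2a_k}.$$

Thus $J_A=0$, and Proposition 3 gives

$$\mathcal I(s)=\Phi(A)=\sum_k\log\frac{(a_k+s)\,\sigma_{0,k}}{\sigma_{1,k}}=\sum_k\log\Big(r_k+\sqrt{1+r_k^2}\Big).$$

The limiting variances are $2/G_{kk}=\sigma_{0,k}^2(1-s/a_k)$ and $2(a_k+s)^2/G_{kk}=\sigma_{1,k}^2(1+s/a_k)$, where $s/a_k=r_k/\sqrt{1+r_k^2}$. ∎

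#### B.3.3 Proof of Proposition 4

We need three lemmas. The first describes which matrices $J_A$ can occur at a critical point.

**Lemma 2.** *If $A$ is a critical point of $\Phi$, then the eigenvalues of $(I+J_A)(I+sA^{-1})$ are real and lie in $(0,2)$.*

*Conversely, let $J$ be antisymmetric and $D\in S_d^{++}(\mathbb R)$, and suppose that $N=(I+J)(I+D)$ has $d$ distinct eigenvalues in $(0,2)$. Then there are $\Sigma_0,\Sigma_1\in S_d^{++}(\mathbb R)$ for which $A=sD^{-1}$ is a critical point with $J_A=J$. Along a continuous path of such pairs $(J,D)$, the covariances can be chosen continuously.*

*Proof.* Since $I+sA^{-1}=A^{-1/2}BA^{-1/2}$, definition (4) gives

$$(I+J_A)(I+sA^{-1})=2A^{\frac12}\big(G^{-1}B\Sigma_1^{-1}B\big)A^{-\frac12}. \tag{17}$$

As $0\prec B\Sigma_1^{-1}B\prec G$, the matrix $G^{-1}B\Sigma_1^{-1}B$ has its eigenvalues in $(0,1)$. This proves the first claim.

Conversely, set $A=sD^{-1}$ and $B=A+sI$. Diagonalize $\frac12A^{-1/2}NA^{1/2}=U\Delta U^{-1}$, where $U$ is real and $\Delta$ is diagonal with entries in $(0,1)$. Define

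$$\Sigma_0=U(I-\Delta)^{-1}U^T,\qquad\Sigma_1=BU\Delta^{-1}U^TB .$$

Then $G=(UU^T)^{-1}$ and $G^{-1}B\Sigma_1^{-1}B=U\Delta U^{-1}$. By (17), $J_A=J$. This matrix is antisymmetric, so $A$ is critical. Since the eigenvalues are simple, $U$ and $\Delta$ can be chosen continuously along a path. ∎

The second lemma shows that $\|J\|$ can cross the value $1$ in dimension four.

**Lemma 3.** *For $d=4$, there is a continuous path $(J_u,D_u)_{u\in[u_0,1]}$ of pairs as in the converse part of Lemma 2, with $\|J_{u_0}\|<1<\|J_1\|$.*

*Proof.* Let $J$ be the antisymmetric tridiagonal matrix with superdiagonal $(\sqrt{b_1},\sqrt{b_2},\sqrt{b_3})$, and first take $D=\delta\,e_1e_1^T$. The determinant of $tI-J$ and its $(1,1)$ minor are

$$p_0(t)=t^4+(b_1+b_2+b_3)t^2+b_1b_3,\qquad p_1(t)=t^3+(b_2+b_3)t .$$

We have $(1+t)I-N=(tI-J)-\delta(I+J)e_1e_1^T$ and $I+J=(1+t)I-(tI-J)$. The formula for the determinant of a rank-one update then gives

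$$\begin{aligned}\det\big((1+t)I-N\big)&=(1+\delta)p_0(t)-\delta(1+t)p_1(t)\\&=t^4-\delta t^3+\big[(1+\delta)b_1+b_2+b_3\big]t^2-\delta(b_2+b_3)t+(1+\delta)b_1b_3 .\end{aligned}$$

Let $m_1,\dots,m_4$ be the elementary symmetric polynomials of four numbers $\tau_1,\dots,\tau_4$ close to $1$, and let $\ell=m_2-m_3/m_1$. For $u\in(0,1]$, choose

$$\delta=um_1,\qquad b_1=\frac{u^2\ell}{1+um_1},\qquad b_2=u^2\Big(\frac{m_3}{m_1}-\frac{m_4}\ell\Big),\qquad b_3=\frac{u^2m_4}\ell .$$

The polynomial above is then $\prod_k(t-u\tau_k)$, so $N$ has eigenvalues $1+u\tau_k$.

For $\tau=(1,1,1,1)$ and $u=1$, we have $(m_1,\dots,m_4)=(4,6,4,1)$ and $\ell=5$. This gives

$$(b_1,b_2,b_3)=\big(1,\tfrac45,\tfrac15\big),\qquad\|J\|^2\ge|Je_2|^2=b_1+b_2=\tfrac95 .$$

By continuity, we can fix distinct $\tau_k\in(0,1)$ such that, at $u=1$, all the $b_i$ are positive and $b_1+b_2>1$. The signs of the $b_i$ do not depend on $u$. Hence $J_u$ is defined for all $u\in(0,1]$, with $\|J_1\|>1$ and $J_u\to0$ as $u\to0$. Choose $u_0>0$ such that $\|J_{u_0}\|<1$.

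On the compact interval $[u_0,1]$, the eigenvalues $1+u\tau_k$ are real, simple, and in $(0,2)$. These properties persist when $D$ is replaced by the positive definite matrix $D_u=um_1e_1e_1^T+\varepsilon I$, for one sufficiently small $\varepsilon>0$. ∎

The third lemma will ensure that the critical point remains the best quadratic potential just after the crossing.

**Lemma 4.** *If $A$ is a critical point with $\|J_A\|\le1$, then the Hessian of $\Phi$ at $A$ is positive definite.*

*Proof.* Take $\psi(\xi)=\frac12\langle P\xi,\xi\rangle$ with $P\ne0$ symmetric. Expansion (16) remains valid: the map $w_\varepsilon$ is linear, the ratio of determinants is constant, and what is left is a Gaussian integral. The potential $\varphi_\varepsilon$ is quadratic, with matrix $A+2\varepsilon A^{1/2}PA^{1/2}$. Hence

$$\Phi\big(A+2\varepsilon A^{\frac12}PA^{\frac12}\big)=\Phi(A)-\varepsilon^2q(\psi)+O(\varepsilon^3).$$

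Since $\operatorname{Tr}(J_APJ_AP)\le\operatorname{Tr}P^2$, we have $q(\psi)\le-2\operatorname{Tr}(PVP\,\Gamma)<0$. ∎

*Proof of Proposition 4.*

**The case $d\le3$.** A critical point exists by (14). Let $A$ be any critical point, and set $J=J_A$, $D=sA^{-1}$, $\delta=\operatorname{Tr}D$ and $N=(I+J)(I+D)$. As $J$ is antisymmetric, $\operatorname{Tr}N=d+\delta$. By Lemma 2, $0<\delta<d\le3$.

For $d\le3$, we have $\det(I+J)=1+\|J\|^2$. Also $\det(I+D)\ge1+\delta$. The arithmetic-geometric mean inequality for the eigenvalues of $N$ gives

$$(1+\|J\|^2)(1+\delta)\le\det N\le\Big(1+\frac\delta d\Big)^d\le\Big(1+\frac\delta3\Big)^3<2(1+\delta).$$

The last inequality holds on $[0,3)$ because $(1+\delta/3)^3-2(1+\delta)$ is convex, negative at $0$, and zero at $3$. Thus $\|J\|<1$. By Proposition 3, $\varphi_A$ is the only maximizer of $\mathcal A_s$ up to a constant. This proves the uniqueness of the critical point and the remaining claims.

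**The case $d\ge4$.** Lemmas 2 and 3 give, in dimension four, a continuous path of covariances with critical points $A_u$ such that $\|J_{A_{u_0}}\|<1<\|J_{A_1}\|$. If $d>4$, append the block $I_{d-4}$ to both covariances and the block $\sqrt{1+s^2}\,I_{d-4}$ to $A_u$. By the computation in B.3.2, this appends a zero block to $J_{A_u}$. We write $\Phi_u$ for the function (5) along this path.

Let $u_*<1$ be the largest $u$ with $\|J_{A_u}\|\le1$. By Proposition 3, $A_{u_*}$ is the unique minimizer of $\Phi_{u_*}$. By Lemma 4, there is an open ball $\mathcal B$ around $A_{u_*}$ on which $\Phi_u$ is strictly convex for all $u$ close to $u_*$.

By (14), the minimizers of $\Phi_u$ stay in a compact subset of $S_d^{++}(\mathbb R)$. Their limit points as $u\to u_*$ minimize $\Phi_{u_*}$, so they lie in $\mathcal B$ for $u$ close to $u_*$. The critical point $A_u$ also lies in $\mathcal B$, where $\Phi_u$ has at most one critical point. Hence $A_u$ is the global minimizer of $\Phi_u$.

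Take such a $u$ with $u>u_*$. Then $\|J_{A_u}\|>1$, and Proposition 3 gives

$$\mathcal I(s)<\Phi_u(A_u)=\min\Phi_u .$$

This inequality is witnessed by a smooth, compactly supported perturbation $\varphi$ of a quadratic potential. Both $\mathcal A_s(\varphi)$ and $\min\Phi$ are continuous in $(\Sigma_0,\Sigma_1)$, the latter by (14). The inequality therefore holds on an open set of covariances.

**The conditioned samples are not both Gaussian.** Assume $\mathcal I(s)<\min\Phi$, and suppose that a coupling $(\mathrm{Id},\nabla\varphi+s\,\mathrm{Id})_\#\alpha_\varphi\in\mathcal O_s$ has two Gaussian marginals. The first one is nondegenerate and the coupling belongs to $\mathcal M$. It is therefore the optimal coupling between these Gaussians, which is given by an affine map.

Thus $\nabla\varphi(x)=Ax+b$, and $A\succ0$ because $\mathcal A_s(\varphi)>0$. Completing the square,

$$\mathcal A_s(\varphi)=\mathcal A_s(\varphi_A)\exp\Big(-\frac14\min_xQ(x,Ax+b)\Big)\le\mathcal A_s(\varphi_A).$$

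Since $\varphi$ is a maximizer, this gives $\mathcal I(s)\ge\Phi(A)$, a contradiction.

The set of Gaussians, degenerate ones included, is weakly closed, and $\mathcal O_s$ is compact. The pairs of marginals of the elements of $\mathcal O_s$ therefore stay at a positive distance from the pairs of Gaussians. Proposition 2 concludes the proof. ∎
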